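# Out-of-distribution Generalization with $d+1$ Causal Invariant Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor trained in one domain often has to work in others. Wang, Yi, Chen and Zhu showed that a single training domain yields a minimax optimal predictor, provided that the predictor is invariant under a *causal essential set* of transformations. Such a set is necessarily uncountable when the non-causal part of the input varies continuously. We prove that if this part has dimension $d$ and the set is a connected analytic family, then $d+1$ of its members impose the same constraint. One member is chosen in advance and the other $d$ are drawn at random. The number does not depend on the size of the model, the transformations need not form a group, and a single draw works for networks of all widths and depths. The result holds for standard analytic networks, and also for ReLU networks if the Jacobian determinant of the chosen member is not identically zero. The number $d+1$ is optimal. When the family contains the identity, the optimal number is $d$. For arbitrary smooth predictors, in contrast, every finite subfamily can fail. As a consequence, regularized training with $d+1$ fixed transformations converges to the minimax optimal predictor.

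## 1 Introduction

Empirical risk minimization rewards every correlation that is present in the training data. Some of these correlations are accidents of data collection, and a model that relies on them can fail badly in a new domain. Out-of-distribution (OOD) generalization asks for models that remain accurate in domains from which no data have been seen.

Causality gives this problem a precise form. If the outcome is generated from a causal feature by a mechanism common to all domains, then the best predictor based on that feature is minimax optimal [1, 3]. The feature itself is usually unknown. Wang, Yi, Chen and Zhu [1] proposed to use *causal invariant transformations* (CITs), which alter an input while preserving its causal feature. Their main result [1, Theorem 3] identifies the optimal causal predictors as the minimizers of the source risk under invariance to a causal essential set. This is a set of CITs whose finite compositions connect any two inputs with the same causal feature.

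Causal essential sets were introduced to reduce the number of transformations, but they are rarely small. A countable set of maps reaches only countably many points from a given input. Hence a single continuous nuisance, such as an angle or a hue, makes every causal essential set uncountable. Existing ways of reducing to finitely many transformations have other costs. They assume linear predictors [9, 10], or a group structure [16, 17], or they use a number of transformations that grows with the number of model parameters [14, 15].

In this paper we determine the worst-case number of transformations that are needed from an analytic family. Let $d$ be the dimension of the level sets of the causal feature. We show that, almost surely, a network invariant under one fixed member and $d$ random members of the family is invariant under all of them (Theorem 2). The network may be arbitrarily large and may be chosen after the draw. The guarantee of [1] for such models therefore holds with $d+1$ transformations in place of uncountably many. We also show that this number cannot be lowered, and that some restriction on the predictors is unavoidable (Theorem 3).

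The proof measures progress in the input space. It shows that each random transformation lowers the number of functionally independent invariants, until only the invariants of the whole family remain. This number is bounded in terms of the input dimension, which is why the size of the model plays no role.

These results also apply to the regularized training procedure RICE of [1]. We prove that it is consistent when run with $d+1$ transformations (Theorem 4).

## 2 Related Work

**Invariant Causal Mechanism.** Invariant prediction [2, 3] and invariant risk minimization [4] find the causal feature by comparing several domains. In the linear model of [5], invariant risk minimization needs more domains than there are spurious dimensions, and in the nonlinear model it can fail badly. We work in the single-domain setting of [1]. Akbar et al. [11, 12] use outcome-invariant augmentations to reduce confounding bias and to sharpen partial identification.

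**Consistency Regularization.** Penalizing the change of a prediction under augmentation is studied in [6, 7, 9]. Von Kügelgen et al. [8] identify nonlinear content variables from a continuous distribution of augmentations. For linear predictors, finitely many pairs of inputs suffice once their differences span the spurious subspace [9, 10]. Theorem 2 is a nonlinear counterpart of that fact, with transformations in the role of pairs.

**Finite Witnesses.** The closest general tool is the finite witness theorem of Amir et al. [15], which extends [14] and is related to a theorem of Sontag [13]. It replaces an analytic family of equations by finitely many random ones. Applied to the equations $h_\beta\circ T_\theta=h_\beta$, it gives a number of transformations linear in the dimension of the weight vector $\beta$. We share with these works the idea that a generic constraint lowers a dimension. Our bound is independent of the dimension of $\beta$.

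**Random Elements of Groups.** Almost every pair of elements of a compact connected metrizable group generates a dense subgroup [16], so two transformations suffice for such groups. Soleymani et al. [17] give a randomized polynomial-time algorithm for learning with exact invariance under finite and infinite groups. Tahmasebi et al. [18] study augmentation by random subsets of a group for projection estimators. Our families need not lie in a finite-dimensional group, preserve a measure or a space of predictors, or consist of invertible maps.

**Tame Geometry and Control.** We use standard o-minimal geometry [19, 20]; see [21] for its application to current architectures. The vector fields in Appendix A.2 come from discrete-time controllability theory [22]. Lemma 3 is in the spirit of Newman's theorem that nontrivial periodic maps cannot be arbitrarily close to the identity [23].

## 3 OOD Generalization via Finitely Many Transformations

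We first recall the model and isolate the property of a set of CITs that the result of [1] requires. We then show that $d+1$ transformations have this property and that fewer may not.

### 3.1 Invariant Causal Mechanism

Let the input space $\mathcal X\subseteq\mathbb R^p$ be open and connected. As in [1], the data satisfy

$$Y=m(g(X),\eta),\qquad \eta\perp\!\!\!\perp g(X),\qquad \eta\sim F, \tag{1}$$

where $g:\mathcal X\to\mathbb R^q$ is the causal feature. All maps are Borel, and predictors take values in a Euclidean space. Let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy (1) with the given $g$, $m$ and $F$. The noise may depend on the rest of $X$ in a different way in each domain. For a loss $\mathcal L\ge0$, write

$$\mathcal R_P(h)=\mathbb E_P[\mathcal L(h(X),Y)],\qquad \mathcal H_*=\operatorname*{arg\,min}_h\sup_{P\in\mathcal P}\mathcal R_P(h),\qquad \ell(z,w)=\int\mathcal L(z,m(w,e))\,F(de).$$

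Training data come from one source $P_{\rm s}\in\mathcal P$. Let $\mathcal H_{\rm s}$ consist of the predictors $\phi\circ g$ such that $\phi(w)$ minimizes $\ell(\cdot,w)$ for almost every value $w$ of $g(X)$ under $P_{\rm s}$. We assume that these predictors have finite source risk.

**Definition 1 (CIT and Causal Essential Set [1]).** A map $T:\mathcal X\to\mathcal X$ is a CIT if $g\circ T=g$. A set $\mathcal I$ of CITs is *causal essential* if, whenever $g(x)=g(x')$, some finite composition of its members maps $x$ to $x'$.

For a class $\mathcal H$ of predictors, put $\mathcal H^{\mathcal I}=\{h\in\mathcal H:h\circ T=h\text{ for all }T\in\mathcal I\}$. The learning problem is

$$\min_{h\in\mathcal H^{\mathcal I}}\ \mathcal R_{P_{\rm s}}(h). \tag{2}$$

Theorem 3 of [1] states that the solution set of (2) is $\mathcal H_{\rm s}$ when $\mathcal I$ is causal essential and $\mathcal H$ contains all predictors.

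### 3.2 Generalization via Determining Sets

**Definition 2 (Determining Set).** A set $\mathcal I$ of CITs is *determining* for $\mathcal H$ if every member of $\mathcal H^{\mathcal I}$ is constant on the level sets of $g$.

A causal essential set is determining for every class.

The set $\mathcal H_{\rm s}$ leaves $\phi$ free at values of $g$ that the source never produces, so minimax optimality requires a coverage condition. We say that $P_{\rm s}$ *covers the causal feature* if every nonempty open set that is a union of level sets of $g$ has positive probability.

**Theorem 1.** *Let $\mathcal I$ be a set of CITs.*

*(a) If $\mathcal I$ is determining for $\mathcal H$ and $\mathcal H\cap\mathcal H_{\rm s}\ne\emptyset$, then the solution set of (2) is $\mathcal H\cap\mathcal H_{\rm s}$.*

*(b) Suppose also that each $\ell(\cdot,w)$ has a unique minimizer $\phi_*(w)$ and that $h_*=\phi_*\circ g\in\mathcal H$. Assume either that the members of $\mathcal H$ are continuous and $P_{\rm s}$ covers the causal feature, or that they are analytic and the source law of $X$ is not concentrated on a Lebesgue null set. Then $h_*$ is the only solution of (2), and $h_*\in\mathcal H_*$.*

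*(c) Suppose that $\mathcal H$ contains the constants and $\mathcal I$ is not determining. Then, for the squared loss, there are $m$, $F$ and $P_{\rm s}$ with $\mathcal H\cap\mathcal H_{\rm s}\neq\emptyset$ for which (2) has solutions and none of them lies in $\mathcal H_{\rm s}\cup\mathcal H_*$.*

The proof, in Appendix A.1, is short, and parts (a) and (b) follow the arguments of [1]. The remaining question is how small a determining subset of a given family can be.

### 3.3 Learning via $d+1$ Transformations

We call a set or map *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [20]. Every finite network built from affine maps, products, ReLU, max-pooling, tanh, sigmoid, SiLU, softplus and softmax is continuous and tame. If it avoids ReLU and max-pooling, it is also analytic. From now on $\mathcal X$ is tame.

**Definition 3 (Tame Model Class).** A *tame model class* is a countable union of sets $\{h_\beta:\beta\in K\}$. In each of them, $K$ is a closed subset of a Euclidean space, $(\beta,x)\mapsto h_\beta(x)$ is continuous, and every $h_\beta$ is tame.

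All the networks above, of all sizes together, form one tame model class.

**Definition 4 (Analytic Family).** An *analytic family* is a collection of maps $T_\theta:\mathcal X\to\mathcal X$, indexed by a connected open subset $\Theta$ of a Euclidean space, such that $(\theta,x)\mapsto T_\theta(x)$ is real analytic. An analytic map $\mathcal X\to\mathcal X$ is *nondegenerate* if its Jacobian determinant is not identically zero.

For example, $T_\theta$ may be an analytic generator network with style code $\theta$.

We say that $g$ has *spurious dimension at most $d$* if it is continuous and tame and $\operatorname{rank}Dg\ge p-d$ almost everywhere. The rank condition holds whenever the level sets of $g$ have dimension at most $d$.

**Theorem 2.** *Let $g$ have spurious dimension at most $d$, let $\mathcal T=\{T_\theta\}_{\theta\in\Theta}$ be an analytic family of CITs, and let $\mathcal H$ be a tame model class. Fix $\theta_0\in\Theta$ and assume one of the following:*

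*(A) $g$ and the members of $\mathcal H$ are analytic;*

*(B) $T_{\theta_0}$ is nondegenerate.*

*Then for Lebesgue almost every $(\theta_1,\dots,\theta_d)\in\Theta^d$, the set $\mathcal I=\{T_{\theta_0},T_{\theta_1},\dots,T_{\theta_d}\}$ satisfies*

$$\mathcal H^{\mathcal I}=\mathcal H^{\mathcal T}. \tag{3}$$

*In particular, if $\mathcal T$ is causal essential, or merely determining for $\mathcal H$, then $\mathcal I$ is determining for $\mathcal H$.*

Appendix A.2 contains the proof. We make three remarks.

1. If $\mathcal T$ contains the identity, we may take it as $T_{\theta_0}$. Then (B) holds, and the $d$ random transformations suffice by themselves.
2. Equation (3) does not involve $g$. Applying the theorem to a constant feature shows that it holds with $d=p$ for a completely arbitrary causal feature.
3. If a causal essential set is a finite union of analytic families, the theorem applies to each family separately. Each may use its own invariant in place of $g$. Appendix B gives an example.

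### 3.4 Necessity of the Count and of Tameness

The next theorem shows that even a careful choice of members cannot improve the count. It also shows that tameness cannot be replaced by smoothness.

**Theorem 3.** *(a) Let $1\le d\le p$, and let $g$ be the projection of $\mathbb R^p$ onto its first $p-d$ coordinates. There is a causal essential analytic family of affine bijections in which no $d$ members are determining for the polynomials of degree at most two. There is another, containing the identity, in which no $d-1$ members are. For each such choice of members there is a source with standard Gaussian $X$ for which, under the squared loss, the unique solution of (2) has infinite worst-case risk while the minimax risk is finite.*

*(b) There is a causal essential analytic family of diffeomorphisms, with linear $g$ and $d=2$, no finite subset of which is determining for the $C^\infty$ predictors.*

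The proof is in Appendix A.3. For the family in (b), three random members are determining for any given tame model class, by Theorem 2.

## 4 Algorithm

RICE [1] penalizes the largest change of the prediction over a set of transformations. Theorem 2 tells us how to choose that set.

**Algorithm 1 (RICE with $d+1$ transformations).**

1. Fix $\theta_0$. Draw $\theta_1,\dots,\theta_d$ independently from any density on $\Theta$.
2. Put $\Delta_\beta(x)=\max_{0\le j\le d}\|h_\beta(T_{\theta_j}x)-h_\beta(x)\|$.
3. Given i.i.d. source samples $(x_i,y_i)_{i\le n}$, return a minimizer $\hat\beta_n\in K$ of

$$\frac1n\sum_{i=1}^n\mathcal L(h_\beta(x_i),y_i)+\frac{\lambda_n}{n}\sum_{i=1}^n\Delta_\beta(x_i).$$

The transformations are drawn once, independently of the data, and the penalty is evaluated only at the training inputs.

**Theorem 4.** *Assume the setting of Theorem 2, with $\mathcal H=\{h_\beta:\beta\in K\}$, $K$ compact, and $\mathcal T$ determining for $\mathcal H$. Suppose that:*

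- *each $\ell(\cdot,w)$ has a unique minimizer, and $h_*\in\mathcal H$;*
- *$\mathcal L$ is continuous in its first argument, and $\sup_\beta\mathcal L(h_\beta(X),Y)$ and $\sup_\beta\Delta_\beta(X)$ are $P_{\rm s}$-integrable;*
- *the source law of $X$ has full support, or (A) holds and this law is not concentrated on a Lebesgue null set.*

*If $\lambda_n\to\infty$, then almost surely $h_{\hat\beta_n}$ converges to $h_*\in\mathcal H_*$, uniformly on compact sets.*

See Appendix A.4 for the proof.

## 5 Concluding Remarks

For tame predictors, an uncountable analytic family of CITs can be replaced by $d+1$ of its members without changing the learning problem, and this number is optimal.

Two questions remain open. Theorem 2 does not cover non-analytic predictors or features when every member of the family is degenerate. Our arguments also concern exact invariance, so they give no rate in Theorem 4. A rate would require a bound on how far an approximately invariant network can be from an invariant one.

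## A Proofs

### A.1 Proof of Theorem 1

**(a)** The set $\mathcal H^{\mathcal I}$ consists exactly of the members of $\mathcal H$ of the form $\phi\circ g$. Here $\phi$ can be taken Borel, by Lusin's separation theorem. By the independence in (1),

$$\mathcal R_P(\phi\circ g)=\mathbb E_P\big[\ell(\phi(g(X)),g(X))\big]\qquad\text{for all }P\in\mathcal P. \tag{4}$$

A member of $\mathcal H\cap\mathcal H_{\rm s}$ minimizes the integrand $P_{\rm s}$-almost surely and has finite risk. Another feasible predictor attains the same risk if and only if it also minimizes the integrand almost surely.

**(b)** By (a), a solution $h$ equals $h_*$ almost surely. In the continuous case, $\{h\ne h_*\}$ is an open union of level sets of $g$ with probability zero, so it is empty. In the analytic case, $\{h=h_*\}$ has positive Lebesgue measure, so it equals $\mathcal X$.

Given $P\in\mathcal P$, let $Q\in\mathcal P$ have the same law of $X$, with $\eta$ independent of $X$. For every predictor $h$, (4) gives

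$$\mathcal R_Q(h)=\mathbb E_P[\ell(h(X),g(X))]\ge\mathcal R_P(h_*).$$

Taking suprema shows that $h_*\in\mathcal H_*$.

**(c)** Choose $h\in\mathcal H^{\mathcal I}$ and $x_1,x_2$ such that $g(x_1)=g(x_2)$ and the values $z_i=h(x_i)$ differ. Let $Y=\eta$, and let $(X,\eta)$ be uniform on $\{(x_1,z_1),(x_2,z_2)\}$. The constant $(z_1+z_2)/2$ belongs to $\mathcal H_{\rm s}$ and has risk $\|z_1-z_2\|^2/4$ in every domain.

Since $h$ has zero source risk, every solution maps $x_i$ to $z_i$, and so is not in $\mathcal H_{\rm s}$. In the domain where the two labels are exchanged, its risk is $\|z_1-z_2\|^2$, so it is not in $\mathcal H_*$. ∎

### A.2 Proof of Theorem 2

In this subsection, "null" and "almost every" refer to Lebesgue measure, and powers of maps are iterates. Write $S=T_{\theta_0}$. A function is *fully invariant* if it is invariant under every $T_\theta$.

We use the following standard facts [19, 20].

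- **(F1)** Sets and maps defined from tame ones by first-order formulas are tame. An analytic map is tame on each compact semialgebraic subset of its domain.
- **(F2)** A tame map on an open set is analytic and of locally constant rank on a tame open subset with null complement. The boundary of a tame set is null.
- **(F3)** Taking the closure preserves the dimension of a tame set. The image of an open set under a tame analytic map of rank at most $\rho$ has dimension at most $\rho$. If a tame set has dimension at most $\rho$, then the points over which a coordinate projection of it has an infinite fibre form a tame set of dimension less than $\rho$.
- **(F4)** A tame set has finitely many connected components, each of them tame. The number of components of the level sets of a tame map is uniformly bounded.

For $N\ge1$, the two *$N$-th power families* are

$$U_s=T_s^N\qquad\text{and}\qquad U_s=(S^{N-1}\circ T_s)^N,\qquad s\in\Theta. \tag{5}$$

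The first three lemmas serve both cases of the theorem. If a transformation fails to lower the rank of the invariants, Lemma 1 gives local invariance under a power of it. Lemma 2 extends this to nearby parameters. Once the invariance has been continued to parameters near $\theta_0$, Lemma 3 removes the power.

**Lemma 1.** *Let $u$ be a continuous tame map on $\mathcal X$ that is analytic of constant rank $\rho$ on a nonempty tame open set $G$. Let $\Gamma$ be the closure of $G$ in $\mathcal X$. There is $N\ge1$, depending only on $u$ and $G$, with the following property.*

*Let $R:\mathcal X\to\mathcal X$ be continuous with $u\circ R=u$ and $R(\Gamma)\subseteq\Gamma$. Let $f$ be continuous and tame with $\operatorname{rank}D(u,f)\le\rho$ almost everywhere on $G$. If $x\in G$, $n\ge1$ and $y=R^{nN}x\in G$, then $f\circ R^N=f$ near $y$.*

*Proof.* By (F4), the level sets of $u|_\Gamma$ have at most $b$ components, for some $b$. Put $N=b!$. The map $R$ induces a self-map $\sigma$ of the set of components of each level set, and $\sigma^{2N}=\sigma^N$. Hence any component that meets $R^N(\Gamma)$ is mapped into itself by $R^N$.

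By (F2), (F3) and continuity, $(u,f)(\Gamma)$ has dimension at most $\rho$. Let $E$ be the set of values $c$ for which $f$ takes infinitely many values on $\Gamma\cap u^{-1}(c)$. Then $\dim E<\rho$ by (F3). For $c\notin E$, the continuous map $f$ is constant on each component of $\Gamma\cap u^{-1}(c)$. Since $u$ has rank $\rho$ on $G$, the set $G\setminus u^{-1}(E)$ is dense in $G$.

By the constant rank theorem, $y$ has a neighborhood $O\subseteq G$ that $u$ maps, with connected fibres, onto an embedded $\rho$-dimensional manifold $M$. Choose an open neighborhood $O'\subseteq G$ of $x$ with $R^{nN}(O')\subseteq O$. On $O'$, the map $u=u\circ R^{nN}$ takes values in $M$ and has rank $\rho$. So $u(O')$ is open in $M$.

Every $y'$ near $y$ therefore lies in the same fibre of $u|_O$ as a point of $R^{nN}(O')$. By the first paragraph, $y'$ and $R^Ny'$ lie in the same component of a level set of $u|_\Gamma$. Thus $f(R^Ny')=f(y')$ whenever $u(y')\notin E$. Continuity gives the same for all $y'$ near $y$. ∎

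**Lemma 2.** *Let $f$ be continuous and tame, and let $\{U_s\}_{s\in\Theta}$ be an analytic family. For all $\theta$ outside a null set, the following holds at every $y\in\mathcal X$: if $f\circ U_\theta=f$ near $y$, then $f(U_sx)=f(x)$ for all $(s,x)$ near $(\theta,y)$.*

*Proof.* For closed rational balls $C\subset\Theta$ and $B\subset\mathcal X$, the set $\{s\in C:f\circ U_s=f\text{ on }B\}$ is tame by (F1). Discard the boundaries of these countably many sets, which are null by (F2). If $f\circ U_\theta=f$ near $y$, then $\theta$ belongs to one of these sets, with $y$ interior to $B$. If $\theta$ was not discarded, it is an interior point of that set. ∎

**Lemma 3.** *Let $f\circ S=f$, and let $f$ be analytic near each point $x_i=S^ix_0$, $i\ge0$. Suppose that, for some $N$ and both families in (5), $f(U_sx)=f(x)$ near $(\theta_0,x_i)$ for every $i$. Then $f(T_sx)=f(x)$ near $(\theta_0,x_i)$ for every $i$.*

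*Proof.* The function $\delta(s,x)=f(T_sx)-f(x)$ is analytic near each $(\theta_0,x_i)$ and vanishes at $s=\theta_0$. Suppose that one of these germs is nonzero. Choose a direction $\tau$ such that it remains nonzero on the line $s=\theta_0+t\tau$. Let $\nu\ge1$ be the least order of vanishing in $t$ among all the germs. Then

$$\delta(\theta_0+t\tau,x)=t^\nu v_i(x)+O(t^{\nu+1})\qquad\text{near }(0,x_i),$$

and not all the germs $v_i$ are zero.

For $R_s=T_s$ and for $R_s=S^{N-1}\circ T_s$, we have $f(R_sx)-f(x)=\delta(s,x)$. Hence, near $(\theta_0,x_i)$,

$$0=f(R_s^Nx)-f(x)=\sum_{j=0}^{N-1}\delta(s,R_s^jx).$$

Divide by $t^\nu$ and let $t\to0$. Since $R_{\theta_0}$ equals $S$ and $S^N$ respectively, we obtain, as germs at $x_i$,

$$\sum_{j=0}^{N-1}v_{i+j}\circ S^j=0,\qquad\sum_{j=0}^{N-1}v_{i+jN}\circ S^{jN}=0.$$

Compose the first identity at index $i+1$ with $S$, and subtract it from the first identity at index $i$. This gives $v_i=v_{i+N}\circ S^N$ for all $i$. The second identity now reads $Nv_i=0$ for all $i$, a contradiction. ∎

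Let $A_0$ be the set of all $S$-invariant tame functions $\mathcal X\to\mathbb R$ that are analytic in case (A) and continuous in case (B). Call $A\subseteq A_0$ *admissible* if it contains the coordinates of $g$, and *fully invariant* if all its members are. If $A$ is admissible, then so is

$$A^\theta=\{f\in A:f\circ T_\theta=f\}.$$

The main step is the following.

**Lemma 4.** *To each admissible $A$ that is not fully invariant one can assign an integer $\rho(A)$ such that*

*(i) $p-d+1\le\rho(A)\le p$;*

*(ii) for almost every $\theta$, either $A^\theta$ is fully invariant or $\rho(A^\theta)<\rho(A)$.*

*Proof in case (A).* For any admissible $A$, let $\rho(A)$ be the largest rank attained at any point by a finite tuple of its members. Then $p-d\le\rho(A)\le p$.

Suppose that $f\in A$ is not fully invariant. Let $\theta$ avoid the null sets of Lemma 2 for $f$ and all the families (5), $N\ge1$. We show that $\rho(A^\theta)<\rho(A)$. This proves (ii), and it proves (i) because $\rho(A^\theta)\ge p-d$.

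Suppose instead that a tuple $u$ from $A^\theta$ attains the rank $\rho=\rho(A)$. The set $G$ where it does so is tame, open and dense, so $\Gamma=\mathcal X$. By maximality, $(u,f)$ has rank at most $\rho$. Take $N$ from Lemma 1, and let $R$ be $T_\theta$ or $S^{N-1}\circ T_\theta$. Then $u\circ R=u$, and the chain rule gives $R(G)\subseteq G$.

Lemmas 1 and 2 show that, for each family in (5), $f(U_sx)=f(x)$ on a nonempty open subset of $\Theta\times\mathcal X$. By analyticity this holds everywhere. Lemma 3 then gives $f(T_sx)=f(x)$ on a nonempty open set, and hence everywhere. This contradicts the choice of $f$. ∎

In case (B) the functions are only piecewise analytic, so their identities cannot be continued directly. We continue identities for vector fields instead.

A nondegenerate map is a local diffeomorphism outside a closed null set. Hence preimages of null sets under it are null, and compositions of nondegenerate maps are nondegenerate. If an analytic family has one nondegenerate member, then almost all its members are nondegenerate.

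Let $\mathbb K$ be the field of quotients of analytic functions on $\mathcal X$. An element $W\in\mathbb K^p$ is a vector field defined almost everywhere. A map $f$ *annihilates* a $\mathbb K$-subspace $V\subseteq\mathbb K^p$ on an open set if $Df\cdot W=0$ almost everywhere on that set, for each $W\in V$. If $f$ is analytic on a connected open set and annihilates $V$ near one of its points, then it annihilates $V$ on the whole set.

For nondegenerate $R$, put $R^*W=(DR)^{-1}(W\circ R)$, and let $R^*V$ be the span of $\{R^*W:W\in V\}$. Composition with $R$ is an injective homomorphism of $\mathbb K$, so it preserves the vanishing and nonvanishing of minors. Therefore

$$\dim_{\mathbb K}R^*V=\dim_{\mathbb K}V. \tag{6}$$

If $u\circ R=u$, $u$ is analytic near $x$, and $R$ is a local diffeomorphism at $x$, then the chain rule gives

$$u\text{ annihilates }V\text{ near }Rx\iff u\text{ annihilates }R^*V\text{ near }x. \tag{7}$$

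For an analytic family $\Phi=\{\Phi_s\}$ with a nondegenerate member, let $V(\Phi)$ be the span of the fields

$$W_{s,k}=(D\Phi_s)^{-1}\,\partial_k\Phi_s.$$

Here $\Phi_s$ ranges over the nondegenerate members, and $\partial_k$ over the partial derivatives in the parameter. Define

$$\Phi^{(n)}_{(s_1,\dots,s_n)}=T_{s_n}\circ\dots\circ T_{s_1},\qquad\mathcal D=\sum_{n\ge1}V(\Phi^{(n)}).$$

For nondegenerate $T_\theta$, the operator $T_\theta^*$ sends generators of $V(\Phi^{(n)})$ to generators of $V(\Phi^{(n+1)})$. So $T_\theta^*\mathcal D\subseteq\mathcal D$, and (6) gives

$$T_\theta^*\mathcal D=\mathcal D. \tag{8}$$

**Lemma 5.** *Let $\Phi$ be an analytic family with a nondegenerate member, and let $f$ be a map on $\mathcal X$ that is analytic near $x_0$. If $f(\Phi_sx)=f(x)$ near $(s_0,x_0)$, then $f$ annihilates $V(\Phi)$ near $x_0$. The converse holds if $f\circ\Phi_{s_0}=f$ and $D\Phi_{s_0}(x_0)$ is invertible.*

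*Proof.* Let $B$ be a ball around $x_0$ on which $f$ is analytic. Near any $(s,x)$ with $x\in B$ and $D\Phi_s(x)$ invertible, the local inverse $\sigma_s$ of $\Phi_s$ satisfies

$$\partial_k\big[f(\sigma_s(y))\big]=-(Df\cdot W_{s,k})(\sigma_s(y)). \tag{9}$$

Such pairs $(s,x)$ are dense. Under the first hypothesis, $f(\sigma_s(y))=f(y)$ near those pairs that are close to $(s_0,x_0)$. By (9), the expression

$$Df(x)\,\operatorname{adj}(D\Phi_s(x))\,\partial_k\Phi_s(x)$$

vanishes on a nonempty open set. It is analytic in $(s,x)$ for all parameters $s$ and all $x\in B$, so it vanishes identically there.

Conversely, if $f$ annihilates $V(\Phi)$ near $x_0$, then (9) gives $f(\sigma_s(y))=f(\sigma_{s_0}(y))=f(y)$ near $(s_0,\Phi_{s_0}x_0)$. Substitute $y=\Phi_sx$. ∎

**Lemma 6.** *In case (B), a function $f\in A_0$ is fully invariant if and only if it annihilates $\mathcal D$ on $\mathcal X$.*

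*Proof.* The "only if" part follows from (F2) and Lemma 5.

For the converse, fix a nondegenerate $T_\theta$. By (8), the field $(DT_\theta)^{-1}\partial_kT_\theta$ lies in $T_\theta^*\mathcal D$. So $\partial_kT_\theta=\sum_i a_i\,(W_i\circ T_\theta)$ for some $a_i\in\mathbb K$ and $W_i\in\mathcal D$. It follows that $\Psi(\theta,x)=f(T_\theta x)$ satisfies $\partial_k\Psi(\theta,x)=0$ for almost every $x$. As $\theta$ varies, such points $(\theta,x)$ form a dense set.

On an open box with compact closure in $\Theta\times\mathcal X$, the function $\Psi$ is continuous and tame. By (F2), it is analytic outside a relatively closed tame null set $Z$. By density, $\partial_k\Psi=0$ outside $Z$. Almost every segment parallel to the $k$-th parameter axis meets $Z$ in a tame null subset of a line, which is finite. So $\Psi$ is constant on these segments, and by continuity on all such segments. Since $\Theta$ is connected, $\Psi(\theta,x)=\Psi(\theta_0,x)=f(x)$. ∎

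*Proof of Lemma 4 in case (B).* Call a tuple *active of rank $r$* on a connected open set if it is analytic of constant rank $r$ there and does not annihilate $\mathcal D$ there. This property passes to nonempty connected open subsets. Let $\rho=\rho(A)$ be the largest $r$ such that some tuple from $A$ is active of rank $r$ on some ball.

For (i), Lemma 6 provides $f\in A$, $W\in\mathcal D$ and a ball on which $f$ is analytic and $Df\cdot W\ne0$ almost everywhere. It also gives $Dg\cdot W=0$ almost everywhere. Hence $(g,f)$ is active of rank at least $p-d+1$ on a smaller ball. The upper bound $\rho\le p$ is clear.

For (ii), consider the rational balls $B$ on which some tuple from $A$ is active of rank $\rho$. For each of them, choose one such tuple $f_B$. Let $T_\theta$ be nondegenerate, and let $\theta$ avoid the null sets of Lemma 2 for all the $f_B$ and all the families (5). Almost every $\theta$ qualifies. Suppose that a tuple $u$ from $A^\theta$ is active of rank $\rho$ on some ball. We derive a contradiction in three steps.

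*Step 1: an invariant region.* Apply (F2) to $u$. Let $G$ be the union of those components of the resulting open set on which $u$ is active of rank $\rho$. Then $G$ is nonempty, open and tame. By maximality of $\rho$, for every tuple $f$ from $A$,

$$\operatorname{rank}D(u,f)\le\rho\quad\text{almost everywhere on }G. \tag{10}$$

Call $x\in G$ *regular* if every finite composition $R$ of $S$ and $T_\theta$ is a local diffeomorphism at $x$ and satisfies $Rx\in G$.

Almost every point of $G$ is regular. Indeed, fix one of the countably many $R$. For almost every $x\in G$, this map is a local diffeomorphism at $x$, and $Rx$ lies in the open set given by (F2). Since $u\circ R=u$, the rank of $u$ at $Rx$ is $\rho$. By (7) and (8), $u$ does not annihilate $\mathcal D$ near $Rx$. So $Rx\in G$.

Each such $R$ maps regular points to regular points. By continuity, it maps the closure $\Gamma$ of $G$ in $\mathcal X$ into itself. Take $N$ from Lemma 1.

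*Step 2: for both families $U$ in (5), $u$ annihilates $V=V(U)$ near every regular point $x$.* Let $n\ge1$ and $y=U_\theta^nx$. Choose a rational ball $B$ with $y\in B\subseteq G$. The tuple $f_B$ is defined, because $u$ is active of rank $\rho$ on $B$. By (10) and Lemma 1, $f_B\circ U_\theta=f_B$ near $y$. By Lemmas 2 and 5, $f_B$ annihilates $V$ near $y$.

Both $u$ and $f_B$ have rank $\rho$ on $B$, so (10) gives $\ker Du=\ker Df_B$ there. Thus $u$ annihilates $V$ near $y$. By (7), it annihilates $(U_\theta^n)^*V$ near $x$, and hence on the component of $G$ containing $x$. It therefore annihilates

$$V_1=\sum_{n\ge1}(U_\theta^n)^*V$$

on that component. Now $V_1=U_\theta^*(V+V_1)$, so (6) gives $\dim V_1=\dim(V+V_1)$. Hence $V\subseteq V_1$, which proves the claim.

*Step 3: return to $\theta_0$.* Let $x_0$ be regular, so that all $x_i=S^ix_0$ are regular. For both families in (5), $U_{\theta_0}$ is a power of $S$. Step 2 and the converse part of Lemma 5 give $u(U_sx)=u(x)$ near every $(\theta_0,x_i)$. By Lemma 3, $u(T_sx)=u(x)$ near every $(\theta_0,x_i)$.

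Composing these identities gives $u(\Phi^{(n)}_sx)=u(x)$ near $((\theta_0,\dots,\theta_0),x_0)$, for every $n$. By Lemma 5, $u$ annihilates every $V(\Phi^{(n)})$ on the component of $G$ containing $x_0$. So it annihilates $\mathcal D$ there, which contradicts the definition of $G$. ∎

**Restatement of Theorem 2.** *Under (A) or (B), equation (3) holds for almost every $(\theta_1,\dots,\theta_d)$.*

*Proof.* Put $A_j=A_{j-1}^{\theta_j}$. Choose each $\theta_j$ outside the null set that Lemma 4 assigns to $A_{j-1}$, with no restriction if $A_{j-1}$ is already fully invariant. If $A_d$ were not fully invariant, then no $A_j$ would be, and (ii) would give $\rho(A_d)\le p-d$. This contradicts (i). The coordinates of any $h\in\mathcal H^{\mathcal I}$ lie in $A_d$, so (3) holds for these choices.

It remains to show that the set $Z\subseteq\Theta^d$ where (3) fails is measurable. Consider one of the countably many parametrized sets that make up $\mathcal H$. In $\Theta^d\times K$, invariance of $h_\beta$ under $T_{\theta_0},\dots,T_{\theta_d}$ is a closed condition, and failure of full invariance is an open condition. Their intersection is $\sigma$-compact, and so is its projection to $\Theta^d$. Thus $Z$ is Borel.

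By the first paragraph, the iterated integral of the indicator of $Z$ is zero. Tonelli's theorem shows that $Z$ is null. ∎

### A.3 Proof of Theorem 3

**(a)** Write $x=(w,v)\in\mathbb R^{p-d}\times\mathbb R^d$. For $\theta\in\mathbb R^d$, consider

$$T_\theta(w,v)=(w,2\theta-v),\qquad T'_\theta(w,v)=(w,v+\theta).$$

Both families are causal essential, since a single member takes any $v$ to any $v'$. The second contains the identity.

Any $d$ points $\theta_j$ lie on a hyperplane $a^\top v=b$ with $a\ne0$. Then $h(w,v)=(a^\top v-b)^2$ is invariant under all the $T_{\theta_j}$. Any $d-1$ vectors $\theta_j$ are orthogonal to some $a\neq0$. Then $h(w,v)=(a^\top v)^2$ is invariant under all the $T'_{\theta_j}$. In neither case is $h$ a function of $w$.

Let $X$ be standard Gaussian and $Y=\eta=h(X)$. This satisfies (1), because $h$ depends only on $v$. The only continuous predictor with zero source risk is $h$. In the domain where $X$ is fixed at $x$, its risk is at least $(h(x)-\mathbb E\eta)^2$, which is unbounded in $x$. The constant $\mathbb E\eta$ has risk $\operatorname{Var}\eta<\infty$ in every domain.

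**(b)** Let $\mathbb H$ be the upper half-plane, let $\mathcal X=(0,\infty)\times\mathbb H$, and let $g(w,z)=w$. For real $c$ and $\theta$, put

$$J_c(z)=c-\frac1{z-c},\qquad T_\theta(w,z)=(w,J_{w\theta}(z)).$$

The maps $J_c$ are involutions. The group they generate is normalized by $J_0$ and by the real translations, which together generate the simple group $\mathrm{PSL}_2(\mathbb R)$. It therefore equals $\mathrm{PSL}_2(\mathbb R)$, which acts transitively on $\mathbb H$. So the family is causal essential.

Given distinct $\theta_1,\dots,\theta_k$, choose an open interval $I$ of values of $w$ for which the centres $w\theta_j$ are at least $3$ apart. We have

$$|J_c(z)-c|=\frac1{|z-c|},\qquad\operatorname{Im}J_c(z)=\frac{\operatorname{Im}z}{|z-c|^2}.$$

If $z$ is at distance more than $2$ from a centre $c$, then $J_c(z)$ is within $1/2$ of $c$. It is then at distance more than $2$ from every other centre.

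Call a word in $T_{\theta_1},\dots,T_{\theta_k}$ *reduced* if adjacent letters differ. By induction, a reduced word of length $n\ge1$ maps $I\times\{\operatorname{Im}z>2\}$ into $I\times\{\operatorname{Im}z<4^{1-n}/2\}$.

Let $\psi$ be a nonzero smooth function with compact support in $I\times\{\operatorname{Im}z>2\}$. Put

$$h=\sum_\gamma\psi\circ\gamma^{-1},$$

where $\gamma$ ranges over all reduced words, including the empty one. The bound above makes the sum locally finite, so $h$ is smooth. Composition with $T_{\theta_j}$ permutes the terms, so $h$ is invariant under every $T_{\theta_j}$. Finally, $h=\psi$ where $\operatorname{Im}z>2$, so $h$ is not a function of $w$. ∎

### A.4 Proof of Theorem 4

By Theorem 2, the drawn set $\mathcal I$ is almost surely determining. Fix such a draw. Let $L_n(\beta)$ and $M_n(\beta)$ be the empirical means of the loss and of $\Delta_\beta$. By the uniform law of large numbers for continuous, dominated families over a compact parameter set [24, Example 19.8], they almost surely converge uniformly to their expectations $L$ and $M$, which are continuous.

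Let $h_{\beta_*}=h_*$. Since $\Delta_{\beta_*}=0$,

$$L_n(\hat\beta_n)+\lambda_nM_n(\hat\beta_n)\le L_n(\beta_*).$$

Both terms on the left are nonnegative for large $n$, and $\lambda_n\to\infty$. Hence every limit point $\beta$ of $(\hat\beta_n)$ satisfies $M(\beta)=0$ and $L(\beta)\le L(\beta_*)$.

The first relation says that $h_\beta\circ T_{\theta_j}=h_\beta$ almost surely, for each $j$. Full support and continuity, or analyticity in the alternative case, extend these identities to all of $\mathcal X$. By the second relation and Theorem 1(b), $h_\beta$ solves (2) and equals $h_*$. Compactness of $K$ and joint continuity of $h_\beta(x)$ now give uniform convergence on compact sets. ∎

## B Toy Example

Example 1 of [1] takes $X$ to be a $2\times2$ matrix, with causal feature $g(X)=|\det X|$ up to a constant factor. Its transformations are an interval of rotations acting on the left, an interval of scalings $\operatorname{diag}(a,1/a)$ acting on the right, and right multiplication by three fixed upper triangular matrices.

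Take $\mathcal X=\mathbb R^{2\times2}$, and let $X^{(1)},X^{(2)}$ be the columns of $X$. The rotations preserve $X^\top X$, and the scalings preserve $X^{(1)}X^{(2)\top}$. Each of these two maps has Jacobian rank $3$ almost everywhere, and both families contain the identity. Theorem 2 therefore applies to each family with $d=1$. For any tame model class, one random rotation, one random scaling and the three fixed maps almost surely impose the same constraint as the whole uncountable set.

The exceptional parameters in Theorem 2 do occur here. The simulation in [1] uses five transformations of this kind, with rotation angle $\pi/12$. Let $\alpha$ be the polar angle of $X^{(1)}$. The function $|\det X|\cos(24\alpha)$, extended by zero where $X^{(1)}=0$, is continuous and semialgebraic. It is invariant under all five transformations but is not a function of $g$. It lies outside the small model used in that simulation, so it does not affect the results reported there. It shows that a richer model requires a generic angle.
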